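# Finite-Population Kingman Bounds for Transitory Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the workload in the $RS/GI/1$ queue, in which finitely many jobs choose their arrival epochs independently from a continuous distribution $F$. Large deviations theory gives the overflow probability at time $t$ only as $e^{-nJ+o(n)}$. Suppose that $F$ is convex on $[0,t]$, as it is under uniform scattering. We prove that the overflow probability is at most $e^{-nJ}$, for every population size $n$, service rate and threshold, whenever the service time has an increasing or a decreasing hazard rate. For an arbitrary service distribution, the same bound holds for the work found by a job that arrives at time $t$. The prefactor one cannot be lowered. We also characterize, among steep light-tailed service distributions, those for which one Chernoff bound at an explicit critical time scale controls the workload for all traffic with exchangeable increments. The main tool is a Doob-type maximal inequality for a process that is not a martingale.

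## 1. Introduction

We show that, for a broad class of transitory queues, the large deviations approximation to the workload tail is an upper bound at every population size. In the $RS/GI/1$ queue, $n$ jobs arrive at i.i.d. epochs with distribution $F$ and bring i.i.d. service times to a single server. Honnappa [10] initiated the study of its rare events. Glynn and Honnappa [7] showed, under regularity conditions, that the workload $W(t)$ satisfies
$$
\mathbb P(W(t)>w)=e^{-nJ+o(n)}
$$
when the service rate and the threshold $w$ are proportional to $n$. The exponent $J$ is recalled in Section 2.

To size a buffer one needs more than this, namely
$$
\mathbb P(W(t)>w)\le e^{-nJ}\qquad\text{for the given } n. \tag{1.1}
$$
The section on effective bandwidths in [10] uses an inequality of this form, although a large deviations principle supplies it only up to an unknown factor $e^{o(n)}$. For the $GI/GI/1$ queue the corresponding statement is Kingman's bound [13], which follows from an exponential martingale. That argument does not carry over. Transitory traffic has exchangeable rather than independent increments, and the optimal exponential twist depends on the threshold. A union bound over time gives the right exponent, but its prefactor grows with $n$.

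Earlier work on the model includes fluid and diffusion limits [3, 11], and transform or algorithmic solutions for finite $n$ [5, 9, 14]. To our knowledge, (1.1) has appeared only for deterministic service. With uniform scattering and a balanced load, the workload is then a one-sided Kolmogorov–Smirnov statistic, a link exploited by Hajek [8]. In that case (1.1) is Reeve's refinement [16] of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality [15]. Reeve's proof uses a reverse martingale that depends only on the number of arrivals.

Our first result, Theorem 3.1, replaces that martingale when service times are random. We twist the offered work by a parameter that decreases in time, chosen so that the twisted process has constant mean. The martingale property is lost, but Doob's inequality survives because the twisted measures are stochastically ordered.

Theorem 3.2 applies this to a random number of uniformly scattered jobs, which is the general simple point process with exchangeable increments (see [1, 10]). It bounds the workload tail by a single Chernoff bound, taken at a time scale that does not depend on the law of the population size. For a steep service moment generating function $M$, this bound is valid for all such traffic if and only if $\theta/(M(\theta)-1)$ is convex. Every distribution with increasing hazard rate qualifies. Theorem 3.3 treats arbitrary independent service times by a different argument.

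Theorem 4.1 is the main result. If $F$ is continuous, and convex on $[0,t]$, then:

* (1.1) holds for all $n$ when the service time has increasing hazard rate, or is new worse than used. This covers deterministic, uniform, exponential, gamma, truncated normal and hyperexponential service.
* For every service distribution, (1.1) holds if the exponent is computed with one additional job. Hence it holds as stated for the work found by a job arriving at time $t$.

No stability condition is needed. Proposition 4.1 shows that the prefactor one cannot be lowered, and that no universal prefactor exists if $F$ is unrestricted.

Two limitations should be noted. We do not settle whether the additional job can be dropped for every i.i.d. service distribution. Also, we index the workload by clock time, as in [7], whereas [10] indexes it by job number. Section 4.1 states what follows for the latter process.

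### 1.1. Notation

We write $x_+=\max(x,0)$. For a service time $\nu\ge0$, not almost surely zero, put
$$
\bar G(y)=\mathbb P(\nu>y),\qquad M(\theta)=\mathbb E e^{\theta\nu},\qquad \theta_\infty=\sup\{\theta:M(\theta)<\infty\}.
$$
For $0<\theta<\theta_\infty$ define
$$
\lambda(\theta)=\frac{\theta}{M(\theta)-1}=\Big(\int_0^\infty e^{\theta y}\bar G(y)\,dy\Big)^{-1}. \tag{1.2}
$$
This is the arrival rate at which a unit-speed $M/G/1$ queue has decay rate $\theta$. Note that $\lambda'<0$.

**Definition 1 (Steepness).** The service time is *steep* if $\theta_\infty>0$ and $M(\theta)\to\infty$ as $\theta\uparrow\theta_\infty$.

**Definition 2 (Aging classes).** The service time has *increasing hazard rate* (IFR) if $\bar G$ is log-concave on $[0,\infty)$. It is *new worse than used* (NWU) if $\bar G(y+v)\ge\bar G(y)\bar G(v)$ for all $y,v\ge0$. Every distribution with decreasing hazard rate is NWU.

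## 2. Model

The arrival epochs $T_1,\dots,T_n$ are i.i.d. with a continuous distribution function $F$ on $[0,\infty)$, with $F(0)=0$. The service times $\nu_1,\dots,\nu_n$ are independent of one another and of the epochs. They have moment generating functions $M_i$, and are identically distributed only where we say so. The server starts empty and works at rate $c>0$. The workload is
$$
W(t)=\sup_{0\le s\le t}\Big(\sum_{i=1}^n\nu_i\mathbf 1\{t-s\le T_i\le t\}-cs\Big).
$$

Let $U_1,U_2,\dots$ be i.i.d. uniform on $[0,1]$ and independent of the service times. Define
$$
A(u)=\sum_{i=1}^n\nu_i\mathbf 1\{U_i\le u\},\qquad F_t(s)=F(t)-F(t-s).
$$
Looking backwards from $t$ gives
$$
W(t)\overset{D}{=}\sup_{0\le s\le t}\big(A(F_t(s))-cs\big). \tag{2.1}
$$

Let $\Theta$ be the set of $\theta\ge0$ at which every $M_i$ is finite. For $\theta\in\Theta$ and $u\ge0$ put
$$
K(\theta,u)=\sum_{i=1}^n\log\big(1+u(M_i(\theta)-1)\big).
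$$
For $u\le1$ this is $\log\mathbb Ee^{\theta A(u)}$. The large deviations exponent at threshold $w>0$ is
$$
I_n(t,w)=\inf_{0\le s\le t}\ \sup_{\theta\in\Theta}\ \big\{\theta(w+cs)-K(\theta,F_t(s))\big\}. \tag{2.2}
$$

If the service times are i.i.d. and $c,w$ are proportional to $n$, then $I_n(t,w)=nJ$ with $J$ independent of $n$. By [7, Theorem 6.1], $n^{-1}\log\mathbb P(W(t)>w)\to-J$ under three conditions: $F$ has a positive continuous density on $[0,t]$, the threshold exceeds the fluid workload, and the optimal twists exist. We use this only to identify (2.2) as the correct exponent. The inf-sup form is familiar from many-sources asymptotics [4, 6].

Our first step reduces the problem to crossings of straight lines.

**Proposition 2.1.** *Fix $\theta>0$. Let $\Lambda$ be concave, differentiable and strictly increasing on $[0,\infty)$, with $\Lambda(0)=0$. Suppose that, for all $L,x>0$,*
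$$
\mathbb P\Big(\sup_{0\le u\le1}(\theta A(u)-Lu)>x\Big)\le e^{-x}\sup_{u\ge0}e^{\Lambda(u)-Lu}. \tag{2.3}
$$
*If $F_t$ is concave on a compact interval $S\subset[0,t]$, then*
$$
\mathbb P\big(A(F_t(s))>w+cs\text{ for some }s\in S\big)\le\max_{s\in S}e^{\Lambda(F_t(s))-\theta(w+cs)}.
$$

*Proof.* Inequality (2.3) also holds for $x\le0$, because its right side is then at least one.

Let $s^*$ maximize $\Lambda(F_t(s))-\theta cs$ on $S$. Put $u^*=F_t(s^*)$ and $L=\Lambda'(u^*)>0$. For $s\in S$ and $0<\varepsilon<1$, concavity gives
$$
F_t(s^*+\varepsilon(s-s^*))\ge u^*+\varepsilon(F_t(s)-u^*).
$$
Since $\Lambda$ is increasing and $s^*$ is a maximizer,
$$
\Lambda\big(u^*+\varepsilon(F_t(s)-u^*)\big)-\Lambda(u^*)\le\varepsilon\theta c(s-s^*).
$$
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. With $x=\theta(w+cs^*)-Lu^*$, this gives
$$
\theta(w+cs)\ge x+LF_t(s)\qquad (s\in S).
$$
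The event in question is therefore contained in the event in (2.3). The supremum on the right of (2.3) is attained at $u^*$, which gives the claim. ∎

It remains to prove (2.3) with $\Lambda=K(\theta,\cdot)$, or with one more job included in $K$.

## 3. Maximal inequalities for the offered load

### 3.1. A moving exponential twist

In this subsection and the next, the service times are i.i.d. The number of jobs in $A$ may be any finite random variable $N$ that is independent of the epochs and service times.

**Theorem 3.1 (Maximal inequality).** *Suppose that the service time is steep. Fix $g>0$, and for $0<u\le1$ let $\theta_u>0$ solve*
$$
u\,(M(\theta_u)-1)=g. \tag{3.1}
$$
*Then, for every real $\kappa$,*
$$
\mathbb P\Big(\sup_{0<u\le1}\theta_uA(u)>\kappa\Big)\le e^{-\kappa}\,\mathbb E(1+g)^N .
$$

*Proof.* By conditioning, assume that $N=n$. Steepness ensures that $\theta_u$ exists, and it is continuous and strictly decreasing in $u$. Since $A$ is right-continuous, it suffices to bound the maximum over an arbitrary grid $0<u_1<\dots<u_m=1$. Write $\theta_j=\theta_{u_j}$ and
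$$
D_j=\{\theta_lA(u_l)>\kappa\text{ for some }l\ge j\},\qquad D_{m+1}=\emptyset .
$$

By (3.1), the formula
$$
d\mathbb Q_j=(1+g)^{-n}e^{\theta_jA(u_j)}\,d\mathbb P
$$
defines a probability measure. On $D_j\setminus D_{j+1}$ we have $\theta_jA(u_j)>\kappa$. Decomposing by the last crossing therefore gives
$$
\mathbb P(D_1)\le e^{-\kappa}(1+g)^n\sum_{j=1}^m\big(\mathbb Q_j(D_j)-\mathbb Q_j(D_{j+1})\big).
$$
We claim that
$$
\mathbb Q_{j+1}(D_{j+1})\le\mathbb Q_j(D_{j+1})\qquad(j<m). \tag{3.2}
$$
Given (3.2), the sum telescopes to at most $\mathbb Q_1(D_1)\le1$, and the theorem follows.

To prove (3.2), note that the pairs $(U_i,\nu_i)$ are i.i.d. under each of $\mathbb Q_j$ and $\mathbb Q_{j+1}$. The event $D_{j+1}$ depends only on the pairs $(\max(U_i,u_{j+1}),\nu_i)$, and it is increasing in every $\nu_i$.

The two laws of $(U_i,\nu_i)$ agree on $\{U_i>u_{j+1}\}$. Let $G$ be the service distribution. For $l\in\{j,j+1\}$,
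$$
\mathbb Q_l(U_i\le u_{j+1},\ \nu_i\in dy)=\frac{u_{j+1}+u_l(e^{\theta_ly}-1)}{1+g}\,G(dy).
$$
These two measures have the same mass, by (3.1).

The ratio $(e^{\theta_jy}-1)/(e^{\theta_{j+1}y}-1)$ increases in $y>0$. Indeed, its logarithmic derivative is $(h(\theta_jy)-h(\theta_{j+1}y))/y$, where $h(z)=z/(1-e^{-z})$ is increasing. So the density for $l=j$ minus the density for $l=j+1$ changes sign at most once, from negative to positive. The first measure therefore stochastically dominates the second.

We can thus couple the two systems, job by job, so that the values $\max(U_i,u_{j+1})$ agree and each service time is at least as large under $\mathbb Q_j$. This proves (3.2). ∎

For unit service times, $e^{\theta_uA(u)}=(1+g/u)^{A(u)}$ is Reeve's reverse martingale [16]. In general it is not a reverse martingale. Already for one job, that property would require $u(e^{\theta_u\nu}-1)$ to be constant in $u$ for almost every $\nu$, whereas (3.1) fixes only its mean.

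### 3.2. The critical time scale

For $c,w>0$ and $0<\theta<\theta_\infty$, define
$$
u_\theta=\frac wc\cdot\frac{M(\theta)-1}{\theta M'(\theta)-M(\theta)+1}.
$$
This is the time that an $M/G/1$ queue with decay rate $\theta$ needs to reach level $w$ along its most likely path. It does not involve $N$.

**Theorem 3.2 (Traffic with exchangeable increments).** *For a steep service time, the following are equivalent.*

(i) *The function $\lambda$ in (1.2) is convex on $(0,\theta_\infty)$.*

(ii) *For every law of $N$, all $c,w>0$ and all $\theta\in(0,\theta_\infty)$,*
$$
\mathbb P\Big(\sup_{0\le u\le1}(A(u)-cu)>w\Big)\le e^{-\theta(w+cu_\theta)}\,\mathbb E\big(1+u_\theta(M(\theta)-1)\big)^N. \tag{3.3}
$$

When $u_\theta\le1$, the right side of (3.3) is the Chernoff bound for the single event $\{A(u_\theta)>w+cu_\theta\}$.

*Proof.* Put $g=u_\theta(M(\theta)-1)$. Differentiating (1.2) shows that
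$$
g=-\frac{w}{c\lambda'(\theta)},\qquad \theta u_\theta=g\lambda(\theta). \tag{3.4}
$$

(i) ⇒ (ii). Define $\theta_u$ by (3.1) with this $g$, so that $u\theta_u=g\lambda(\theta_u)$. The function $\vartheta\mapsto w\vartheta+cg\lambda(\vartheta)$ is convex, and by (3.4) it is stationary at $\theta$. Hence, for $0<u\le1$,
$$
\theta_u(w+cu)=w\theta_u+cg\lambda(\theta_u)\ge w\theta+cg\lambda(\theta)=\theta(w+cu_\theta).
$$
Thus $A(u)>w+cu$ implies $\theta_uA(u)>\theta(w+cu_\theta)$. Now apply Theorem 3.1.

(ii) ⇒ (i). Fix $\theta,\vartheta\in(0,\theta_\infty)$. For an integer $r$, take $c=r$ and $w=ry$, and let $N$ be Poisson with mean $r\lambda(\vartheta)$. Choose $y>0$ so small that $v:=u_\vartheta\le1$. Note that $v$ does not depend on $r$.

The variable $A(v)$ is distributed as a sum of $r$ i.i.d. variables with cumulant generating function $v\lambda(\vartheta)(M(\cdot)-1)$. At $\vartheta$ this function has value $\vartheta v$ and derivative $y+v$. Cramér's theorem therefore gives
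$$
\mathbb P\big(A(v)>r(y+v)\big)=e^{-r\vartheta y+o(r)}.
$$
By (3.4), the right side of (3.3) equals $\exp\{r[-\theta y+g(\lambda(\vartheta)-\lambda(\theta))]\}$, with $g=-y/\lambda'(\theta)$. Comparing exponents as $r\to\infty$ yields
$$
\lambda(\vartheta)\ge\lambda(\theta)+\lambda'(\theta)(\vartheta-\theta).
$$
So $\lambda$ lies above all its tangents and is convex. ∎

**Corollary 3.1.** *An IFR service time is steep and has convex $\lambda$. It therefore satisfies (3.3).*

*Proof.* If $\nu$ is bounded, steepness is clear. Otherwise the convex function $-\log\bar G$ has a limiting slope $h\in(0,\infty]$, and $\theta_\infty=h$. If $h=\infty$, steepness is again clear. If $h<\infty$, then $\bar G(y)\ge\bar G(0)e^{-hy}$, and so $M(\theta)\to\infty$ as $\theta\uparrow h$.

Let $\xi$ have density $\lambda(\theta)e^{\theta y}\bar G(y)$ on $[0,\infty)$. Differentiating (1.2) twice gives
$$
\lambda''(\theta)=\lambda(\theta)\big(2(\mathbb E\xi)^2-\mathbb E\xi^2\big).
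$$
This density is log-concave. A log-concave density on $[0,\infty)$ is IFR and hence has coefficient of variation at most one [2, Chapter 2]. Thus $\lambda''\ge0$. ∎

As an example, take exponential service with mean one. Then $\lambda(\theta)=1-\theta$, and for every $\theta$ the bound (3.3) reads
$$
\mathbb P\Big(\sup_{0\le u\le1}(A(u)-cu)>w\Big)\le e^{-w}\,\mathbb E(1+w/c)^N .
$$
If $N$ is Poisson with mean $\rho c$, this is Kingman's bound $e^{-(1-\rho)w}$, which says nothing at $\rho=1$. For a fixed population $N=c=100$, also at load one, it gives less than $0.0018$ at $w=40$.

### 3.3. Arbitrary service times

We return to a fixed number $n$ of jobs, with independent but otherwise arbitrary service times. We bound the crossing probability by a sum over subsets of jobs. The sum is a finite-population relative of the Pollaczek–Khinchine formula, in the spirit of the ballot formulas of Takács [19].

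Fix $L,x>0$. For $B\subset\{1,\dots,n\}$ let $\mathcal R_B=\prod_{i\in B}(0,\nu_i)$, and write $|\xi|$ for the sum of the coordinates of $\xi$. Define
$$
a_B=\int_{\mathcal R_B}\mathbf 1\{|\xi|\le x\}\,e^{|\xi|-x}\,d\xi,\qquad
b_B=\sum_{i\in B}\int_{\mathcal R_{B\setminus\{i\}}}\mathbf 1\{|\xi|\le x\}\,(\nu_i+|\xi|-x)_+\,d\xi .
$$
An integral over $\mathcal R_\emptyset$ means evaluation at $|\xi|=0$. Set
$$
\gamma_B=e^{-L}a_B+b_B\int_0^1u^{|B|-1}e^{-Lu}\,du ,
$$
where the second term is omitted for $B=\emptyset$. These quantities depend only on the service times.

**Lemma 3.1.** *Fix the service times. Suppose that a set $\mathcal A$ of jobs satisfies $\sum_{i\in\mathcal A}\nu_i=x+\tau$ with $\tau>0$. Then*
$$
\sum_{B\subset\mathcal A}\Big(\frac{L}{\min(\tau,L)}\Big)^{|B|}\gamma_B\ge1 .
$$

*Proof.* Let $e_i$, $i\in\mathcal A$, be independent unit exponentials, and put
$$
\xi_i(z)=(\nu_i-e_i/z)_+\qquad(z>0).
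$$
The sum $|\xi(z)|$ rises continuously from $0$ to $x+\tau$, and is strictly increasing once it is positive. It therefore equals $x$ at a unique point $Z$. Let $z_0=L/\min(\tau,L)$, so that $z_0\ge1$ and $z_0\tau\ge L$. We bound $\mathbb P(Z\ge z_0)$ and $\mathbb P(Z<z_0)$ separately.

First, split according to the set $B$ of positive coordinates of $\xi(z_0)$. This gives
$$
\mathbb P(Z\ge z_0)=\sum_{B\subset\mathcal A}z_0^{|B|}\int_{\mathcal R_B}\mathbf 1\{|\xi|\le x\}\,e^{-z_0(x+\tau-|\xi|)}\,d\xi\le\sum_{B\subset\mathcal A}z_0^{|B|}e^{-L}a_B .
$$

Next, consider the event that the set of positive coordinates of $\xi(Z)$ is $B\neq\emptyset$. For $i\in B$ substitute $e_i=z(\nu_i-\xi_i)$, where $\xi\in\mathcal R_B$ and $|\xi|=x$. With respect to $z$ and any $|B|-1$ coordinates of $\xi$, the Jacobian is
$$
z^{|B|-1}\sum_{i\in B}(\nu_i-\xi_i).
$$
For $i\in\mathcal A\setminus B$ the event requires $e_i\ge z\nu_i$, which has probability $e^{-z\nu_i}$. All the exponential factors together equal $e^{-z\tau}$.

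In the $i$th term of the Jacobian, use the coordinates other than $\xi_i$. This shows that, on the event considered, $Z$ has density $b_Bz^{|B|-1}e^{-z\tau}$. Substituting $z=z_0u$ gives
$$
\mathbb P(Z<z_0)\le\sum_{\emptyset\ne B\subset\mathcal A}z_0^{|B|}\,b_B\int_0^1u^{|B|-1}e^{-Lu}\,du .
$$
Adding the two estimates proves the lemma. ∎

**Lemma 3.2.** *We have*
$$
\mathbb P\Big(\sup_{0\le u\le1}(A(u)-Lu)>x\Big)\le\sum_{B\subset\{1,\dots,n\}}\mathbb E\gamma_B .
$$

*Proof.* Let $X(s)=\sum_i\nu_i\mathbf 1\{LU_i\le s\}-s$ for $s\ge0$. The event in question is $H=\{\sup_sX(s)>x\}$. On $H$, put
$$
\tau=\sup\{s:X(s)>x\},\qquad \mathcal A=\{i:LU_i\le\tau\}.
$$
The path $X$ is right-continuous and has no downward jumps. Hence $0<\tau<\infty$ and $X(\tau)=x$, so Lemma 3.1 applies to $\mathcal A$.

For a fixed set $B$, let $X^B$ be the path obtained by moving the jobs of $B$ to time zero. Let $\tau_B=\sup\{s:X^B(s)>x\}$, with $\sup\emptyset=0$. This time does not depend on $(U_i)_{i\in B}$.

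On $H\cap\{B\subset\mathcal A\}$ we have $X^B\ge X$, with equality on $[\tau,\infty)$. So $\tau_B=\tau$ there. Lemma 3.1 now gives
$$
\mathbf 1_H\le\sum_{B:\,\tau_B>0}\gamma_B\Big(\frac{L}{\min(\tau_B,L)}\Big)^{|B|}\mathbf 1\{LU_i\le\tau_B\text{ for all }i\in B\}.
$$
Condition on the service times and on $(U_i)_{i\notin B}$. The last indicator then has mean $(\min(\tau_B,L)/L)^{|B|}$, which cancels the preceding factor. ∎

**Theorem 3.3 (Independent service times).** *Let $\theta\in\Theta$ be positive, and put $M^*=\max_iM_i(\theta)$. For all $L,x>0$,*
$$
\mathbb P\Big(\sup_{0\le u\le1}(\theta A(u)-Lu)>x\Big)\le e^{-x}\max_{0\le u\le1}\big(1+u(M^*-1)\big)\,e^{K(\theta,u)-Lu}.
$$
*If every $\nu_i$ is NWU, the factor $1+u(M^*-1)$ may be omitted.*

*Proof.* Replace $\nu_i$ by $\theta\nu_i$, so that $\theta=1$. Write $M_i=M_i(1)$, let $\bar G_i$ be the tail of $\nu_i$, and put
$$
Q_i(u)=1+u(M_i-1),\qquad \Psi(u)=e^{-Lu}\prod_iQ_i(u).
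$$

For $0\le u\le1$, let $\xi_1,\dots,\xi_n$ be independent under a measure $\mathbf P_u$. The variable $\xi_i$ has an atom of mass $1/Q_i(u)$ at zero, and density $ue^y\bar G_i(y)/Q_i(u)$ on $(0,\infty)$. Set
$$
\pi(u)=\mathbf P_u(\xi_1+\dots+\xi_n>x),\qquad Y_i=x-\sum_{j\ne i}\xi_j .
$$
For $y\ge0$ define
$$
p_i(y)=e^y\,\mathbb E(\nu_i-y)_+,\qquad q_i(y)=\mathbb E(e^{\nu_i}-e^y)_+ ,
$$
and let both functions vanish for $y<0$.

Expanding $\mathbf P_u$ according to the set of nonzero coordinates gives
$$
e^{x-L}\sum_B\mathbb Ea_B=\Psi(1)(1-\pi(1))
$$
and
$$
e^{x-Lu}\sum_{B\ne\emptyset}u^{|B|-1}\,\mathbb Eb_B=\Psi(u)\sum_i\frac{\mathbf E_u\,p_i(Y_i)}{Q_i(u)} .
$$
Let $H$ be the crossing event. By Lemma 3.2,
$$
e^x\,\mathbb P(H)\le\Psi(1)(1-\pi(1))+\int_0^1\Psi(u)\sum_i\frac{\mathbf E_u\,p_i(Y_i)}{Q_i(u)}\,du. \tag{3.5}
$$

For $y\ge0$ we have $\mathbf P_u(\xi_i>y)=uq_i(y)/Q_i(u)$, and the derivative of $u/Q_i(u)$ is $Q_i(u)^{-2}$. Differentiating the product measure one factor at a time yields
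$$
\pi'(u)=\sum_i\frac{\mathbf E_u\,q_i(Y_i)}{Q_i(u)^2},\qquad \pi(0)=0 .
$$
Suppose that $p_i\le\kappa_iq_i$ for some constants $\kappa_i$. The integrand in (3.5) is then at most $\Psi(u)\max_i\{\kappa_iQ_i(u)\}\,\pi'(u)$. The nonnegative weights $1-\pi(1)$ and $\pi'(u)\,du$ have total mass one. Therefore
$$
e^x\,\mathbb P(H)\le\max_{0\le u\le1}\Psi(u)\max\{1,\kappa_1Q_1(u),\dots,\kappa_nQ_n(u)\}. \tag{3.6}
$$

Since $r\le e^r-1$, we may always take $\kappa_i=1$. This proves the first assertion.

For the second, we estimate the overshoot through an aging property, as Ross [17] did for the $GI/G/1$ queue. If $\nu_i$ is NWU and $y\ge0$, then
$$
\begin{aligned}
e^{-y}q_i(y)&=\int_0^\infty e^v\bar G_i(y+v)\,dv\\
&=\int_0^\infty\bar G_i(y+v)\,dv+\int_0^\infty e^r\int_0^\infty\bar G_i(y+v+r)\,dv\,dr\\
&\ge\Big(1+\int_0^\infty e^r\bar G_i(r)\,dr\Big)\int_0^\infty\bar G_i(y+v)\,dv
=M_i\,e^{-y}p_i(y).
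\end{aligned}
$$
So we may take $\kappa_i=1/M_i$. As $Q_i(u)\le M_i$ on $[0,1]$, the inner maximum in (3.6) equals one. ∎

## 4. Kingman's bound for the workload

### 4.1. The main theorem

**Theorem 4.1.** *Let $F$ be continuous, and convex on $[0,t]$. Let $n\ge1$ and $c,w>0$. Then*
$$
\mathbb P(W(t)>w)\le e^{-I_n(t,w)} \tag{4.1}
$$
*in each of the following cases:*

(a) *the service times are i.i.d. and IFR or, more generally, i.i.d. and steep with convex $\lambda$;*

(b) *the service times are independent and NWU, not necessarily identically distributed.*

*For arbitrary independent service times and every $\theta\in\Theta$,*
$$
\mathbb P(W(t)>w)\le\max_{0\le s\le t}\Big(1+F_t(s)\big(\max_iM_i(\theta)-1\big)\Big)e^{K(\theta,F_t(s))-\theta(w+cs)}. \tag{4.2}
$$
*In particular, for arbitrary i.i.d. service times and with $c$ unchanged,*
$$
\mathbb P(W(t)>w)\le e^{-I_{n+1}(t,w)}. \tag{4.3}
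$$

*Proof.* The function $F_t$ is concave on $[0,t]$. Fix a positive $\theta\in\Theta$.

Condition (2.3) holds with $\Lambda=K(\theta,\cdot)$ in both cases. In case (a), apply Theorem 3.2 and Corollary 3.1 with $N=n$, service rate $L/\theta$ and threshold $x/\theta$. In case (b), apply Theorem 3.3. By (2.1) and Proposition 2.1,
$$
\mathbb P(W(t)>w)\le\exp\Big(-\min_{0\le s\le t}f(\theta,s)\Big),\qquad f(\theta,s)=\theta(w+cs)-K(\theta,F_t(s)). \tag{4.4}
$$
This is trivially true for $\theta=0$ as well.

The function $f$ is continuous and concave in $\theta$ on the interval $\Theta$. It is continuous and convex in $s$ on the compact interval $[0,t]$, because $K(\theta,\cdot)$ is concave and increasing. Under these conditions Sion's minimax theorem [18] gives $\sup_\theta\min_sf=\min_s\sup_\theta f$. Optimizing (4.4) over $\theta$ proves (4.1).

For general service times, Theorem 3.3 gives (2.3) with
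$$
\Lambda(u)=K(\theta,u)+\log\big(1+u(M^*-1)\big).
$$
Proposition 2.1 then yields (4.2). For i.i.d. service this $\Lambda$ is the function $K$ of $n+1$ jobs, and the same minimax argument gives (4.3). ∎

A job does not wait behind itself, so the additional job disappears from the bound on waiting times.

**Corollary 4.1 (Waiting times).** *Consider $n$ jobs with an arbitrary common service distribution, served in order of arrival. Let $F$ be continuous, and convex on $[0,t]$. If a given job arrives at time $t$, then its waiting time exceeds $w/c$ with probability at most $e^{-I_n(t,w)}$.*

*Proof.* The job finds the workload generated by the other $n-1$ jobs. Apply (4.3) to those jobs. The case $n=1$ is trivial. ∎

Arrival profiles are often specified by a piecewise constant density. The next corollary covers them.

**Corollary 4.2.** *Suppose that $F$ is continuous and that $[0,t]$ is a union of $k$ compact intervals, on each of which $F$ is convex. Then (4.1)–(4.3) hold, under their respective assumptions on service, with the right sides multiplied by $k$.*

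*Proof.* Repeat the proof of Theorem 4.1 on each of the $k$ intervals on which $F_t$ is concave, and add the bounds. ∎

Finally, consider the job-indexed workload of [10], with $F$ uniform on $[0,1]$ and i.i.d. service. Uniform spacings are exchangeable, so the work ahead of the $j$th arrival is distributed as
$$
\max_{0\le k<j}\big(\nu_1+\dots+\nu_k-cU_{(k)}\big),
$$
where $U_{(k)}$ are the order statistics and $U_{(0)}=0$. Extending the maximum to all $k\le n$ gives the law of $W(1)$. In cases (a) and (b), the bound $e^{-I_n(1,w)}$ therefore holds for every $j$. We do not claim the larger exponent that may apply to early jobs.

### 4.2. Sharpness

**Proposition 4.1.**

(i) *The prefactor one is optimal. Let $F$ be uniform on $[0,1]$, let the service times be i.i.d. with $\theta_\infty>0$, and let $0<p<1$. There are $c_n,w_n$ such that*
$$
\limsup_{n\to\infty}e^{-I_n(1,w_n)}\le p\le\liminf_{n\to\infty}\mathbb P(W(1)>w_n).
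$$

(ii) *For service times that are not identically distributed, the extra factor in (4.2) cannot be dropped in general.*

(iii) *Over all continuous $F$ and all $n,c,t,w$, the ratio $\mathbb P(W(t)>w)/e^{-I_n(t,w)}$ is unbounded, even for unit service times.*

*Proof.* Let $\beta$ be a standard Brownian motion and $\beta^0$ a standard Brownian bridge.

(i) Put $m=\mathbb E\nu$, $\sigma^2=\mathbb E\nu^2$ and $\varepsilon=n^{-1/4}$. Choose $y$ with $e^{-2my/\sigma^2}=p$, and take $c_n=nm(1+\varepsilon)$ and $w_n=y/\varepsilon$.

On an interval of length $O(n^{-1/2})$, the arrivals are within total variation distance $o(1)$ of a Poisson process of rate $n$. The functional central limit theorem therefore gives, on compact sets of $v$,
$$
\varepsilon\big(A(v/\sqrt n)-c_nv/\sqrt n\big)\Rightarrow\sigma\beta(v)-mv .
$$
The supremum of the limit over $v\ge0$ exceeds $y$ with probability $p$. This proves the right inequality.

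For large $n$, let $\theta_n>0$ solve $n(M(\theta_n)-1)=\theta_nc_n$. Then $\theta_n\sim2m\varepsilon/\sigma^2$, and $K(\theta_n,u)\le\theta_nc_nu$. Hence $I_n(1,w_n)\ge\theta_nw_n\to2my/\sigma^2$, which proves the left inequality.

(ii) Let $F$ be uniform on $[0,1]$. Take $n$ unit jobs and one job of size $n$, with $t=1$, $w=n$ and $c=n+d\sqrt n$. In (2.1), overflow occurs if the unit jobs lie above the line $cu$ at some $u$ at or after the epoch of the large job. By Donsker's theorem,
$$
\liminf_n\mathbb P(W(1)>w)\ge\mathbb E\tau_d,\qquad \tau_d=\sup\{u:\beta^0(u)>du\}.
$$
Write $\beta^0(u)=(1-u)\beta(u/(1-u))$. By time inversion, $\tau_d$ has the law of $Z^2/(d^2+Z^2)$ with $Z$ standard normal. Thus $d^2\,\mathbb E\tau_d\to1$ as $d\to\infty$.

At $\theta=d/\sqrt n$, the right side of (4.2) without the extra factor converges to
$$
\max_{0\le u\le1}u\,e^{d^2u(1-u)/2-d^2u}\le\frac{2}{e\,d^2}.
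$$
Since $2/e<1$, that bound fails when first $d$ and then $n$ are taken large.

(iii) Fix $y>0$ and $0<\delta<1/2$. For $0\le u\le1/2$ put $\bar u=\max(u,\delta)$ and
$$
b(u)=nu+y\sqrt{n\bar u(1-\bar u)}.
$$
Take $c=1$, $w=b(0)$ and $t=b(1/2)-w$. Choose a continuous $F$ with $F_t(s)=b^{-1}(w+s)$. By (2.1), overflow has the probability that $A(u)>b(u)$ for some $u\le1/2$.

Bernstein's bound on the binomial Cramér transform gives $\liminf_nI_n(t,w)\ge y^2/2$. On the other hand,
$$
\liminf_n\mathbb P(W(t)>w)\ge\mathbb P\big(\beta^0(u)>y\sqrt{u(1-u)}\text{ for some }u\in[\delta,1/2]\big).
$$
By the law of the iterated logarithm, the right side tends to one as $\delta\downarrow0$. Since $y$ is arbitrary, the ratio is unbounded. ∎

### 4.3. Effective bandwidths

Following Kelly [12], define the effective bandwidth of job $i$ over the window of length $s$ that ends at $t$ by
$$
\alpha_i(\theta,s)=\frac{1}{\theta s}\log\big(1+F_t(s)(M_i(\theta)-1)\big).
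$$
Theorem 4.1 turns the usual asymptotic admission rule into a guarantee for the actual population.

**Corollary 4.3.** *Assume case (a) or (b) of Theorem 4.1, including convexity of $F$ on $[0,t]$. Let $0<p<1$. Suppose that some positive $\theta\in\Theta$ satisfies*
$$
\sum_{i=1}^n\alpha_i(\theta,s)\le c+\frac{w-\theta^{-1}\log(1/p)}{s}\qquad\text{for all }0<s\le t. \tag{4.5}
$$
*Then*
$$
\sup_{r\le t}\mathbb P(W(r)>w)\le p
\qquad\text{and}\qquad
\mathbb P\Big(\sup_{r\le t}W(r)>w\Big)\le e\,\lceil\theta ct\rceil\,p .
$$
*For arbitrary independent service times, the same conclusions hold if the largest $\alpha_i$ is counted twice in (4.5).*

*Proof.* Condition (4.5) says that $f(\theta,s)\ge\log(1/p)$ on $(0,t]$, and hence on $[0,t]$. Convexity of $F$ gives $F_r(s)\le F_t(s)$ for $s\le r\le t$. So (4.4), applied at time $r$ and threshold $w-\delta$, gives
$$
\mathbb P(W(r)>w-\delta)\le e^{\theta\delta}p\qquad(r\le t,\ \delta\ge0).
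$$
For $\delta\ge w$ this is trivial, because $\theta w\ge\log(1/p)$. Taking $\delta=0$ proves the first claim.

Let $m=\lceil\theta ct\rceil$. The workload decreases at rate at most $c$. If it exceeds $w$ somewhere in $[0,t]$, it therefore exceeds $w-1/\theta$ at one of the times $jt/m$, $1\le j\le m$. A union bound proves the second claim. For general service times, use (4.2) in place of (4.4). ∎

## 5. Conclusions

For convex scattering and service times with monotone hazard rate, the large deviations estimate of the $RS/GI/1$ workload tail is an upper bound for every population size, with the optimal prefactor one. Under the same scattering assumption, this is true of waiting times for every service distribution. For traffic with exchangeable increments and steep service, convexity of $\theta/(M(\theta)-1)$ is exactly the condition under which the explicit time scale $u_\theta$ controls the whole horizon.

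The main question left open is whether (4.1) holds for every i.i.d. service distribution. We conjecture that it does. Theorem 3.2 shows that the time scale $u_\theta$ cannot deliver this, and Proposition 4.1(ii) shows that a proof must use the fact that the service times are identically distributed. A second question is the best prefactor for a fixed non-convex $F$, such as the exponential distribution.
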